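# A Square-Root Law for Adaptive Stochastic Optimization with the Triangle Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—The net with complex weights is trained by adaptive stochastic optimization (ASO), which draws new parameters from triangle distributions peaked at the best parameters found so far. We bound the gain of this adaptation for every objective function and every dimension $D$. The probability that $K$ samples meet a Borel set is at most $(3\sqrt3/2)K\sqrt p$, where $p$ is the supremum of the probabilities of that set under the distributions generated by the same sampling without selection. Hence any error level that ASO reaches with probability one half is reached, with probability greater than one half, by $O(K^2\log 2D)$ independent samples from one explicit nonuniform distribution that does not depend on the objective. The square cannot be lowered: on one family of objectives, ASO with portions of at most $\sqrt D$ samples needs $O(\sqrt D)$ samples, whereas every nonadaptive search needs $D/2$. The proof rests on a sharp inequality for the triangle kernel on a tree.

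**Index Terms**—Adaptive stochastic optimization, complex weights, hypercontractivity, lower bounds, random search, triangle distribution.

## I. INTRODUCTION

Many nets used for regression and classification have the form

$$\tilde f(\xi)=a_0+\sum_{n=1}^N a_n\,g[\varphi(\xi,x_n)],\tag{1}$$

with external parameters $a_n$ and internal parameters $x_n$. The ensemble approach [1], [2] computes the former by linear regression and finds the latter by random search, usually one node at a time. After scaling, the search has to minimize a training error $F$ over the cube $I^D$, $I=(0,1)$.

In the net with complex weights (CWN) of Igel'nik, Tabib-Azar, and LeClair [1], a node is a function of $|\sum_{l=1}^d e^{\mathrm i\theta_l}(\xi_l-c_l)|$. Thus $x=(c,\theta/2\pi)$ and $D=2d$. We regard the small correction of phases near $\pi$ made in [1] as part of $F$.

The search used there is *adaptive stochastic optimization* (ASO). It draws points in portions of size $L$. The first portion consists of independent uniform points. The *incumbent* is the best point of the completed portions, the earliest one in case of a tie. In each later portion, every coordinate of every point is drawn independently from the triangle density

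$$\tau(c,y)=\begin{cases}2y/c,&0<y\le c,\\ 2(1-y)/(1-c),&c\le y<1,\end{cases}\tag{2}$$

where $c$ is the corresponding coordinate of the incumbent.

ASO was introduced to accelerate simple random search. The justification in [1], [2] concerns a Gaussian density of shrinking width, which (2) replaces in order to avoid tuning. It does not estimate the gain. Since $\tau\le2$, one ASO sample is worth at most $2^D$ uniform samples, but this says little when $D=66$, as in one application in [1].

We give a bound whose constant does not depend on $D$. Let $Y_0$ be uniform on $I$, and let $Y_{j+1}$ have density $\tau(Y_j,\cdot)$. Denote the law of $Y_j$ by $\nu_j$ and its $D$-fold product by $\nu_j^D$. These laws do not involve $F$. For every Borel set $A\subset I^D$,

$$\mathsf P\{\text{one of the first }K\text{ points lies in }A\}\le\frac{3\sqrt3}{2}\,K\sqrt{p(A)},\qquad p(A)=\sup_{j\ge0}\nu_j^D(A).\tag{3}$$

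The bound remains true if the incumbent is replaced by any earlier point, selected by any rule, even one with complete knowledge of $A$.

Section II presents a problem on which ASO attains (3) up to an absolute constant. Section III proves (3) and compares ASO with a nonadaptive search. Two training problems are treated in Section IV, and Section V concludes. The analytic inequality behind (3) is proved in the Appendix.

General convergence theorems for random search are given in [3]. Lower bounds are known for comparison-based algorithms [4], for unbiased mutation of bit strings [5], and for fixed step distributions in one dimension [6]. Following the ancestors of a successful point is an established technique in this area [7]. We know of no earlier sharp comparison of ASO with nonadaptive search.

Two analytic ideas are borrowed. The use of hypercontractivity to control small sets in product spaces goes back to Ahlswede and Gács [8]. Also, the operator $T$ with kernel (2) satisfies $\|Tu\|_{L^4(\mu)}\le\|u\|_{L^{4/3}(\mu)}$ for its stationary law $\mu=6x(1-x)\,dx$. This is a form of Bliss's inequality [9], and of Lieb's sharp Hardy–Littlewood–Sobolev inequality [10] for zonal functions on the four-dimensional sphere. It suggests the exponents used below. However, ASO starts from the uniform law, and any constant lost in changing the measure would be raised to the power $D$. The Appendix proves an inequality with constant one for the uniform start and every number of steps.

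## II. SMALLEST COORDINATE PROBLEM

A search is called *nonadaptive* if the joint law of its points does not depend on the objective. For $D\ge2$ and $1\le q\le D$, put

$$A_q=\{x\in I^D:\ x_q<x_l\text{ for all }l\ne q\}.$$

Let $F_q(x)=0$ on $A_q$ and $F_q(x)=x_q$ elsewhere. The problem is to find a minimum point of $F_q$ without being told $q$.

*Proposition 1:* If $L\le\sqrt D$, then for every $q$ ASO finds a point of $A_q$ among its first $\lceil1024\sqrt D\rceil$ points with probability at least $2/3$. A nonadaptive search that succeeds with probability at least $1/2$ for every $q$ has at least $D/2$ points.

*Proof:* The sets $A_q$ are disjoint. For a nonadaptive search with $M$ points, the $D$ success probabilities therefore add up to at most $M$. This proves the second statement.

Until it meets $A_q$, ASO for $F_q$ coincides with ASO for the objective $x_q$, so we study the latter run. Its choices of incumbents depend only on the $q$th coordinates. Say that the first portion has generation zero, and that a point drawn from an incumbent of generation $j$ has generation $j+1$. Given all the $q$th coordinates, each other coordinate of a point of generation $j$ has law $\nu_j$.

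Choose $\varepsilon=2^{-m}$ with $1/(16\sqrt D)<\varepsilon\le1/(8\sqrt D)$, and let $c$ be the $q$th coordinate of the incumbent. For $1\le l\le m$, say that the run is at level $l$ if $2^{-l}<c\le2^{1-l}$.

A point drawn at level $l$ has $x_q\le2^{-l}$ with probability $2^{-2l}/c\ge2^{-l-1}$. Once this happens, the level is left permanently at the end of the portion. The level can be entered only if the whole first portion has $x_q>2^{-l}$. Thus the mean number of points drawn at level $l$ is at most

$$2^{l+1}+L\exp(-L2^{-l})\le3\cdot2^l .$$

The sum over the levels is at most $6/\varepsilon$.

When $c\le\varepsilon$, a new point has $x_q\le\varepsilon$ with probability $1-(1-\varepsilon)^2/(1-c)\ge\varepsilon$. Let $X$ be the first point with $x_q\le\varepsilon$ drawn from such an incumbent. Its index has mean at most $L+7/\varepsilon\le8/\varepsilon$. Hence the index exceeds $1024\sqrt D$ with probability at most $1/8$.

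With probability at least $1-L\varepsilon\ge7/8$, no point of the first portion has $x_q\le\varepsilon$. In that case $X$ has generation $j\ge2$. Lemma 1(c) of the Appendix gives

$$\nu_j((0,\varepsilon])\le\tfrac{11}9\,\mu((0,\varepsilon])\le4\varepsilon^2 .$$

So, given the $q$th coordinates, $X\notin A_q$ has probability at most $4D\varepsilon^2\le1/16$. The total failure probability is at most $5/16$. ∎

By symmetry $p(A_q)=1/D$. Thus the order $p(A)^{-1/2}$ of the number of samples required by (3) cannot be increased.

## III. THE SQUARE-ROOT LAW AND ASO

### A. Basic Definitions

A *triangle search* produces points $X_1,\dots,X_K\in I^D$ successively. Before step $k$ it decides either to restart or to choose one earlier point $X_{\pi(k)}$ as the *parent*. The decision may depend in any measurable way on the past, on the objective, and on auxiliary randomness. Conditionally on the past and this decision:

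1) after a restart, $X_k$ is uniform and has generation zero;
2) otherwise, $X_k$ has density $\prod_l\tau(X_{\pi(k),l},y_l)$, and its generation exceeds that of its parent by one.

ASO with any portion size is a triangle search. So are its variants with restarts, populations, or acceptance of worse points.

In every dimension we write

$$(Tu)(x)=\int_{I^D}u(y)\prod_{l=1}^D\tau(x_l,y_l)\,dy .$$

Given $j\ge0$ and a Borel function $u\ge0$, define

$$u_j=u,\qquad u_{i-1}=(Tu_i)^3,\quad i=j,\dots,1.\tag{4}$$

Theorem 2 in the Appendix states that

$$\int_{I^D}u_0^{2/3}\,dx\le\Big(\int_{I^D}u^{4/3}\,d\nu_j^D\Big)^{3^j/2}.\tag{5}$$

### B. The Probability of Success

*Theorem 1 (The Square-Root Law):* Inequality (3) holds for all $D,K\ge1$, every triangle search, and every Borel set $A\subset I^D$.

*Proof:* All the points have densities, so we may assume that $A$ has positive volume. Put $p=p(A)$. Let $u_{i,j}$, $0\le i\le j$, be the functions (4) obtained from the indicator of $A$. For a point $X_k$ of generation $i$ and for $m\ge0$, define

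$$W_{k,m}=\begin{cases}u_{i,i+m}(X_k)\big/(Tu_{i,i+m})(X_{\pi(k)}),&i\ge1,\\[2pt] u_{0,m}(X_k)^{2/3}\big/\int u_{0,m}^{2/3}\,dx,&i=0.\end{cases}$$

The denominators are positive, and each is the conditional mean of its numerator. Hence $\mathsf EW_{k,m}=1$. By Markov's inequality, for $\lambda>0$ the event

$$W_{k,m}\le3^m\lambda\quad\text{for all }k\le K,\ m\ge0\tag{6}$$

fails with probability at most $3K/(2\lambda)$.

Suppose that (6) holds and that a point $Z_j$ of generation $j$ lies in $A$. Let $Z_{j-1},\dots,Z_0$ be its ancestors. Applying (6) to $Z_i$ with $m=j-i$, and using (5) for $Z_0$, we obtain

$$u_{i,j}(Z_i)\le3^{j-i}\lambda\,u_{i-1,j}(Z_{i-1})^{1/3}\quad(1\le i\le j),$$

$$u_{0,j}(Z_0)\le(3^j\lambda)^{3/2}p^{3^{j+1}/4}.$$

Start from $u_{j,j}(Z_j)=1$ and substitute successively. Since $\frac32\,3^{-j}=\sum_{m\ge j}3^{-m}$ and $\sum_{m\ge0}m3^{-m}=\frac34$,

$$1\le p^{3/4}(3^j\lambda)^{\frac32 3^{-j}}\prod_{m=0}^{j-1}(3^m\lambda)^{3^{-m}}\le p^{3/4}\prod_{m=0}^\infty(3^m\lambda)^{3^{-m}}=(3\lambda^2p)^{3/4}.$$

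If $\lambda<(3p)^{-1/2}$, the search can therefore meet $A$ only when (6) fails. Letting $\lambda$ increase to $(3p)^{-1/2}$ gives (3). ∎

### C. Comparison with a Nonadaptive Search

Put

$$J=\lceil\log_3D\rceil+2,\qquad \bar\nu=\frac1{J+1}\sum_{j=0}^J\nu_j^D .$$

To sample from $\bar\nu$, take a uniform point and apply the triangle step a random number of times, chosen uniformly from $0,\dots,J$. No value of $F$ is needed.

*Corollary 1:* If a triangle search with $K$ points meets a Borel set $A$ with probability $P$, then

$$P^2\le\tfrac{27}2(J+1)K^2\,\bar\nu(A).\tag{7}$$

In particular, let $F$ be Borel, and suppose that the search finds a point with $F\le\eta$ with probability at least $1/2$. Then $54(J+1)K^2$ independent samples from $\bar\nu$ contain such a point with probability at least $1-1/e$.

*Proof:* We have $3^J\ge9D$. For $j\ge J$, Lemma 1(c) gives

$$\frac{d\nu_j^D}{d\nu_J^D}\le\Big(\frac{9D+2}{9D-2}\Big)^D\le e^{4/7}<2 .$$

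Hence $p(A)\le2(J+1)\bar\nu(A)$, and (7) follows from (3). For $P\ge1/2$ it gives $\bar\nu(A)\ge1/[54(J+1)K^2]$, which implies the last statement. ∎

The uniform law cannot take the place of $\bar\nu$. Indeed, $\nu_1\ne\nu_0$, so $\nu_1^D$ puts almost all its mass on a set whose volume is exponentially small in $D$. A single triangle step from a uniform point reaches that set with probability close to one, without any selection.

## IV. APPLICATION AND MATHEMATICAL EXAMPLES

*Example 1—Learning the Center of a Radial Node:* The objective in Section II is discontinuous and uses the boundary of the cube. A nearly quadratic gain also occurs for a least-squares training error.

Let $\mathbf e=(1,\dots,1)$. Take all $\xi\in\{0,1\}^D$ as training inputs, with target values $2D^{-1/2}\langle s,\xi-\mathbf e/2\rangle$, where $s\in\{-1,1\}^D$ is unknown. Fit the radial node $a_0+a_1\|\xi-x\|^2$. On these inputs, $\|\xi-x\|^2$ differs by a constant from $-2\langle\xi-\mathbf e/2,x-\mathbf e/2\rangle$. After regression, the mean square error is therefore

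$$F_s(x)=1-\frac{Z(x)^2}{D},\qquad Z(x)=\frac{\langle s,x-\mathbf e/2\rangle}{\|x-\mathbf e/2\|},\qquad Z(\mathbf e/2)=0 .$$

*Proposition 2:* There is an absolute constant $C$ with the following property. Let $b\ge1$, $L\le e^{b^2/4}$, and $K=\lceil Cb^3e^{b^2/4}\rceil$. If $D$ is sufficiently large in terms of $b$, then for every $s$ ASO reaches $F_s\le1-b^2/D$ within $K$ points with probability at least $2/3$. A nonadaptive search that reaches this level with probability at least $1/2$ for every $s$ needs at least $\frac14e^{b^2/2}$ points, which is of order $K^2/\log^3K$.

*Proof:* For fixed $x$ and uniformly random $s$, Hoeffding's inequality [11] gives $\mathsf P\{|Z(x)|\ge b\}\le2e^{-b^2/2}$. This proves the last statement.

For the first statement we may take $s=\mathbf e$, by reflecting coordinates. Sample in advance a forest of depth $K$ with $L$ uniform roots, in which each nonterminal vertex has $K$ children drawn by the triangle step. ASO can be run on this forest by inspecting unused children of the incumbent.

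The $D$ coordinates of the forest are independent and identically distributed. If $Y$ has density $\tau(c,\cdot)$, then

$$\mathsf E(2Y-1)=\frac{2c-1}3,\qquad \mathsf E(2Y-1)^2=\frac{1+(2c-1)^2}6 .$$

Thus $v_j=\mathsf E(2Y_j-1)^2$ satisfies $v_0=1/3$ and $v_{j+1}=(1+v_j)/6$, so $1/5\le v_j\le1/3$.

Let $D\to\infty$. By the multivariate central limit theorem and the law of large numbers, the values of $Z$ on the forest converge jointly in law to a Gaussian family. In this family the roots are independent standard normal variables, and a vertex of generation $j$ with value $Z$ has children

$$\rho_jZ+\sqrt{1-\rho_j^2}\,\zeta,\qquad \rho_j^2=\frac{v_j}{9v_{j+1}}\in\Big[\frac19,\frac16\Big].$$

The innovations $\zeta$ are standard normal. They are independent of one another and of the roots, because the corresponding variables are uncorrelated before the limit. Ties between values of $|Z|$, and equalities $|Z|=b$, have limiting probability zero. Hence the success probability of ASO converges to that of the same search on the Gaussian family.

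In the Gaussian search, suppose that the incumbent has $|Z|<b$. Since $(1-\rho_j)/(1+\rho_j)\le1/2$, a new point increases $|Z|$ by at least $1/b$ with probability at least

$$\delta=\mathsf P\{\zeta\ge b/\sqrt2+2/b\}\ge c_0b^{-1}e^{-b^2/4},$$

where $c_0>0$ is absolute. At most $\lceil b^2\rceil$ such increases are needed. If the search is continued until it succeeds, its mean length is at most

$$L+\lceil b^2\rceil(L+1/\delta)=O(b^3e^{b^2/4}).$$

For suitable $C$, Markov's inequality makes the limiting success probability at least $3/4$. ∎

*Example 2—Learning the Phases of a CWN Node:* Let the phases $\theta_1^*,\dots,\theta_d^*$ of a target node be independent and uniform on $[0,2\pi]$. For $0<\gamma\le1$, let $A$ be the set of parameters in $I^{2d}$ for which

$$\Big|\sum_{l=1}^de^{\mathrm i(\theta_l-\theta_l^*)}\Big|\ge\gamma d .$$

Hoeffding's inequality, applied to the real and imaginary parts, shows that any fixed point belongs to $A$ with probability at most $4e^{-\gamma^2d/4}$. Averaging (7) over $\theta^*$ and using Jensen's inequality, we find that a triangle search meets $A$ with probability at most

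$$8K\sqrt{J+1}\;e^{-\gamma^2d/8}.$$

Thus even a fixed correlation with the target weights requires an ensemble of size exponential in $d$. This holds for every external function, every training set, and every rule for selecting parents.

## V. CONCLUSION AND FUTURE WORK

Under triangle sampling, selection can reduce the number of samples needed to reach a set $A$ to order $p(A)^{-1/2}$, and no further. ASO attains this order on the problem of Section II. So, up to the factor $\log 2D$, its greatest possible gain over nonadaptive search is quadratic. A larger gain requires a different way of generating points, such as an adjustable width or a combination of several parents.

We have not determined the optimal dependence on $D$ in Corollary 1. Another question is the exact exponent for densities more concentrated than (2).

## APPENDIX

## A SHARP INEQUALITY FOR THE TRIANGLE KERNEL

We take $D=1$ until the last step. Put

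$$x=\frac{1+\tanh t}2,\qquad h(t)=\frac1{\cosh t},\qquad \kappa(t)=e^{-|t|},$$

and regard functions of $x$ as functions of $t\in\mathbb R$. Then $x=e^th/2$, $1-x=e^{-t}h/2$, $dx=\frac12h^2dt$, and $d\mu=\frac34h^4dt$. Substitution in (2) gives

$$h\cdot Tu=\kappa*(h^3u),\qquad\text{in particular}\quad\kappa*h^3=h.\tag{A1}$$

Thus $T$ is symmetric with respect to $\mu$. The densities $\phi_i=d\nu_i/d\mu$ therefore satisfy $\phi_0=\frac23h^{-2}$ and $\phi_{i+1}=T\phi_i$. Setting $G_i=h^3\phi_i$ and $V_i=h\phi_i$, we have

$$G_0=\tfrac23h,\qquad V_{i+1}=\kappa*G_i,\qquad G_i=h^2V_i.\tag{A2}$$

For even positive functions, write $f\preceq\tilde f$ if $\tilde f/f$ is nondecreasing on $[0,\infty)$. This relation ignores constant factors and is preserved by products and positive powers.

*Lemma 1:* The densities $\phi_i$ are even and have the following properties.

(a) $1\preceq\phi_i\preceq h^{-2}$ for $i\ge0$.

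(b) $\phi_{i+1}^3\preceq\phi_i$ for $i\ge0$.

(c) $\phi_i=O(1+|t|)$ for $i\ge1$, and $|\phi_i-1|\le2\cdot3^{-i}$ for $i\ge2$.

(d) $V_i$ is log-concave for $i\ge1$.

*Proof:* Let $z=(2x-1)^2=1-h^2$. For a polynomial $u$, the function $v=x(1-x)Tu$ solves $-v_{xx}=2u$, $v(0)=v(1)=0$. Hence

$$T(z^m)=\ell_m(1+z+\dots+z^m),\qquad \ell_m=\frac1{(2m+1)(m+1)} .$$

It follows that

$$\phi_i=\sum_{n\ge0}a_{i,n}z^n,\qquad a_{0,n}=\tfrac23,\qquad a_{i+1,n}=\sum_{m\ge n}\ell_ma_{i,m}.$$

Each sequence $(a_{i,n})_n$ is positive and nonincreasing. So $\phi_i$ is nondecreasing in $z$ and $(1-z)\phi_i$ is nonincreasing, which is (a). Each sequence is also log-convex, because $(\ell_m)$ is log-convex and log-convexity is preserved by products, shifts, and sums.

Put $\sigma_n=\sum_{m\ge n}\ell_m$. For $n\ge1$ we have $\ell_n\le1/(6n)$ and $\sigma_n\le\sum_{m\ge n}1/[2m(m+1)]=1/(2n)$. In particular $\sigma_0\le3/2$.

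Fix $i\ge1$, and write $a_n=a_{i,n}$, $b_n=a_{i+1,n}$. The ratio $a_n/\sigma_n$ is nonincreasing, since it is the $\ell$-weighted mean of the tail of a nonincreasing sequence. Therefore, for $n\ge1$,

$$b_n\le\frac{a_n}{\sigma_n}\sum_{m\ge n}\ell_m\sigma_m=\frac{a_n}{2\sigma_n}\Big(\sigma_n^2+\sum_{m\ge n}\ell_m^2\Big)\le\frac{\sigma_n+\ell_n}2\,a_n\le\frac{a_n}{3n}.\tag{A3}$$

As $a_{1,n}=\frac23\sigma_n$, this gives $a_{i,n}\le(3n)^{-i}$ for $i,n\ge1$. The first part of (c) follows from $\sum z^n/n=2\log\cosh t$. For $i\ge2$, the oscillation of $\phi_i$ is at most $\sum_n(3n)^{-i}\le2\cdot3^{-i}$, and its $\mu$-mean is one. This proves the second part.

For (b) it suffices to show that $3\phi_i\,\partial_z\phi_{i+1}\le\phi_{i+1}\,\partial_z\phi_i$. If $i\ge1$, then by (A3), log-convexity, and $a_0\le b_0$, the coefficient of $z^{n-1}$ on the left is

$$3\sum_{r=1}^nrb_ra_{n-r}\le\sum_{r=1}^na_ra_{n-r}\le na_na_0\le na_nb_0 .$$

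The last expression is one of the positive terms of the same coefficient on the right.

If $i=0$, the claim is $3(1-z)\partial_z\phi_1\le\phi_1$. Comparing coefficients, we need

$$3[(n+1)\sigma_{n+1}-n\sigma_n]=3\Big(\sigma_n-\frac1{2n+1}\Big)\le\sigma_n .$$

This follows from the bounds on $\sigma_n$.

Finally, $h$ and $\kappa$ are log-concave, and convolution preserves log-concavity [12]. So (d) follows from (A2). ∎

Convolution with $\kappa$ preserves $\preceq$. This is an instance of total positivity [13], and we need its explicit form. Let $f>0$ and $\psi f$ be even, bounded, and continuous, where $\psi$ may change sign. Put $U=\kappa*f$ and $\tilde U=\kappa*(\psi f)$. For $t\ge0$,

$$U(t)=2e^{-t}\int_0^tf(s)\cosh s\,ds+2\cosh t\int_t^\infty f(s)e^{-s}\,ds ,$$

and similarly for $\tilde U$. Differentiating, we get

$$(\tilde U'U-\tilde UU')(t)=4\int_0^t\!\int_t^\infty[\psi(s')-\psi(s)]\,f(s)f(s')\,e^{-s'}\cosh s\,ds'\,ds.\tag{A4}$$

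If $\psi$ is monotone on $[0,\infty)$, then $\tilde U/U$ is therefore monotone in the same direction.

*Lemma 2:* For every $i\ge0$,

$$\kappa*G_i^\alpha\preceq V_{i+1}^\alpha\quad(0<\alpha\le1),\qquad V_{i+1}^\alpha\preceq\kappa*G_i^\alpha\quad(\alpha\ge1).$$

*Proof:* Write $G=G_i$ and $V=V_{i+1}$, so that $V-V''=2G$. Put

$$r=\frac{2G}V=\frac{2h^2\phi_i}{\phi_{i+1}},\qquad w=-\frac{V'}V,\qquad y=-\frac{r'}r .$$

Then $w'=w^2+r-1$, and

$$V^\alpha-(V^\alpha)''=(2G)^\alpha\Psi,\qquad \Psi=r^{-\alpha}\big[1-\alpha+\alpha r+\alpha(1-\alpha)w^2\big].$$

Since $V=\kappa*G$, the function $V$ is bounded and $|w|\le1$. By Lemma 1(a), $r$ is nonincreasing on $[0,\infty)$ and hence bounded. So $(2G)^\alpha\Psi$ is bounded. The equation $v=v''$ has no nonzero bounded solution on $\mathbb R$, and consequently

$$V^\alpha=2^{\alpha-1}\kappa*(\Psi G^\alpha).$$

Differentiating $\Psi$ and substituting $1-r=w^2-w'$ gives

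$$\begin{aligned}\Psi'&=\alpha(1-\alpha)r^{-\alpha}\big[y(1-r+\alpha w^2)+2ww'\big]\\&=\alpha(1-\alpha)r^{-\alpha}\big[(1+\alpha)yw^2+(2w-y)w'\big].\end{aligned}\tag{A5}$$

On $[0,\infty)$ we have $y\ge0$ by Lemma 1(a), $w'\ge0$ by Lemma 1(d), and

$$2w-y=\big(\log(\phi_i/\phi_{i+1}^3)\big)'\ge0$$

by Lemma 1(b). Thus $\Psi$ is nondecreasing for $\alpha\le1$ and nonincreasing for $\alpha\ge1$. Now apply (A4). ∎

*Lemma 3:* If $0<\alpha<1$, there is $\alpha'\in(\alpha,1]$ with $\kappa*h^{3\alpha}\preceq h^{\alpha'}$. If $\alpha>1$, there is $\alpha'\in[1,\alpha)$ with $h^{\alpha'}\preceq\kappa*h^{3\alpha}$.

*Proof:* Repeat the computation of Lemma 2 with $G=h^3$ and $V=h$. Now $w=\tanh t$ and $y=2w$. By (A5), $\Psi'$ is nonzero for $t>0$ and has the sign of $1-\alpha$.

Put $U=\kappa*h^{3\alpha}$ and $\omega=-U'/(U\tanh t)$. For any real $a$,

$$\big(\log(h^a/U)\big)'=(\omega-a)\tanh t.\tag{A6}$$

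By (A4), $\omega(t)-\alpha$ is nonzero and has the sign of $1-\alpha$ for all $t>0$. Dividing (A4) by $t$ shows that it has a nonzero limit of that sign as $t\to0$.

Since $e^{-|t|}\le h\le2e^{-|t|}$, we have $t^{-1}\log U(t)\to-\min(1,3\alpha)$ as $t\to\infty$. The function $U$ is log-concave, so $\omega(t)\to\min(1,3\alpha)$. The number $\min(1,3\alpha)-\alpha$ is again nonzero and has the sign of $1-\alpha$.

Thus $|\omega-\alpha|$ is bounded away from zero. The claim follows from (A6) with $a=\alpha'$ close to $\alpha$. ∎

For $\alpha=1$ we set $\alpha'=1$. Both relations of Lemma 3 then hold by (A1).

*Theorem 2 (The Inequality for the Uniform Start):* Inequality (5) holds for all $D\ge1$, $j\ge0$, and Borel functions $u\ge0$. Constant functions give equality.

*Proof:* Equality for constants is immediate, and for $j=0$ the claim is the Cauchy–Schwarz inequality. Fix $j\ge1$, put $n=2\cdot3^{j-1}$, and let $D=1$. For $f\ge0$ on $\mathbb R$, define

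$$U_{j-1}=\kappa*f,\qquad U_{i-1}=\kappa*U_i^3\quad(i=j-1,\dots,1),$$

$$\Lambda(f)=\frac12\int U_0^2\,dt,\qquad \|f\|=\Big(\frac34\int f^{4/3}\phi_j\,dt\Big)^{3/4}.$$

If $f=h^3u$, then $U_i=hu_i^{1/3}$ by (A1). So (5) becomes

$$\Lambda(f)\le\|f\|^n.\tag{A7}$$

Note that $\Lambda(h^3)=\|h^3\|=1$. We proceed in five steps.

*1) The tree form.* Consider the tree of depth $j$ whose root has two children and whose other nonterminal vertices have three. It has $n$ leaves. With one real variable for each vertex, put

$$M(f^{(1)},\dots,f^{(n)})=\frac12\int\prod_{\text{edges }vv'}\kappa(t_v-t_{v'})\prod_{\text{leaves }l}f^{(l)}(t_l)\prod_vdt_v .$$

Then $\Lambda(f)=M(f,\dots,f)$, and

$$M(f^{(1)},\dots,f^{(n)})\le\prod_l\Lambda(f^{(l)})^{1/n}.\tag{A8}$$

To see this, integrate from the leaves toward the root. By induction and Hölder's inequality, a vertex of depth $i\ge1$ passes to its parent a function bounded by $\prod_l(U_{i-1}^{(l)})^{3^{i-j}}$. Here the product runs over the $3^{j-i}$ leaves of its subtree, and $U_{i-1}^{(l)}$ is formed from $f^{(l)}$. One more application of Hölder's inequality at the root gives (A8).

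Integrating instead toward one leaf gives

$$M(\tilde f,f,\dots,f)=\frac12\int\tilde fB_j\,dt,\qquad B_1=\kappa*U_0,\quad B_{i+1}=\kappa*(B_iU_i^2).\tag{A9}$$

Define $\Phi f=(B_j/\phi_j)^3$. This map is an analog of Boyd's power iteration for operator norms [14].

*2) Invariant classes.* For $0<\alpha\le1\le\beta$, let $\mathcal C(\alpha,\beta)$ consist of the even positive functions with $h^{3\beta}\preceq f\preceq h^{3\alpha}$. We claim that

$$\Phi\,\mathcal C(\alpha,\beta)\subset\mathcal C(\alpha',\beta')\subset\mathcal C(\alpha,\beta),\tag{A10}$$

where $\alpha'$ and $\beta'$ come from Lemma 3.

Let $f\in\mathcal C(\alpha,\beta)$ and put $a=\alpha'$. By (A4) and Lemma 3, $U_{j-1}\preceq h^a$. Since $\kappa*h^{3a}\preceq h^a$, it follows that $U_i\preceq h^a$ for all $i$. In particular $U_0\preceq G_0^a$, so Lemma 2 gives $B_1\preceq V_1^a$.

If $B_i\preceq V_i^a$, then $B_iU_i^2\preceq(h^2V_i)^a=G_i^a$, and Lemma 2 gives $B_{i+1}\preceq V_{i+1}^a$. Finally, as $a\le1$ and $1\preceq\phi_j$,

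$$B_j/\phi_j\preceq h^a\phi_j^{a-1}\preceq h^a .$$

The same argument with $a=\beta'\ge1$, with the comparisons reversed, gives $h^{\beta'}\preceq B_j/\phi_j$. This proves (A10).

*3) The maximum over a class.* The functions in $\mathcal C(\alpha,\beta)$ with $f(0)=1$ satisfy $h^{3\beta}\le f\le h^{3\alpha}$, and their logarithms are $3\beta$-Lipschitz. They form a compact set for locally uniform convergence. Both $\Lambda(h^{3\alpha})$ and $\|h^{3\alpha}\|$ are finite, by step 2 and Lemma 1(c). By dominated convergence, $\Lambda(f)/\|f\|^n$ attains a maximum $R$ on the class.

Let $f$ be a maximizer with $\|f\|=1$, and let $\tilde f=\Phi f/\|\Phi f\|$. By Hölder's inequality, $\tilde f$ is the unique nonnegative function of norm one that maximizes the integral in (A9). Using (A8) and (A10),

$$R=M(f,\dots,f)\le M(\tilde f,f,\dots,f)\le\Lambda(\tilde f)^{1/n}R^{1-1/n}\le R .$$

Hence $\tilde f=f$.

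Take the largest $\alpha_*\le1$ and the smallest $\beta_*\ge1$ for which $f\in\mathcal C(\alpha_*,\beta_*)$. They exist because $\preceq$ is preserved under pointwise limits. Since $\Phi f$ is proportional to $f$, (A10) and the strict inequalities in Lemma 3 force $\alpha_*=\beta_*=1$. So $f=h^3$ and $R=1$. This proves (A7) on every class $\mathcal C(\alpha,\beta)$.

*4) Arbitrary functions.* By monotone convergence it is enough to treat a bounded $f$ with compact support. Let $f^*$ be its symmetric decreasing rearrangement.

The Brascamp–Lieb–Luttinger inequality [15] concerns the integral over Euclidean space of a finite product of nonnegative integrable functions, each of one linear form. It states that this integral does not decrease when every factor is replaced by its symmetric decreasing rearrangement. Applied to $M$, it gives $\Lambda(f)\le\Lambda(f^*)$. Also $\|f^*\|\le\|f\|$, because a centered interval minimizes the integral of $\phi_j$ among sets of given measure.

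The function $f^*$ is an almost everywhere limit of uniformly bounded, nonnegative, even Lipschitz functions $v$ that are nonincreasing on $[0,\infty)$, constant near zero, and supported in a common bounded interval. For each such $v$, each $\varepsilon>0$, and each $0<\alpha\le1$, the function $(v+\varepsilon)h^{3\alpha}$ lies in $\mathcal C(\alpha,\beta)$ when $\beta$ is large.

Let first $\varepsilon\to0$, then $\alpha\to0$, and then $v\to f^*$. At each stage the norms converge by dominated convergence, and Fatou's lemma applies to $M$. This proves (A7) for $f^*$, and hence for $f$.

*5) Arbitrary dimension.* Place a uniform point of $I^D$ at the root of the tree, and draw each child independently from its parent by the triangle step. Let $\xi_1,\dots,\xi_n$ be the points at the leaves. We claim that for nonnegative Borel functions $u^{(l)}$,

$$\mathsf E\prod_{l=1}^nu^{(l)}(\xi_l)\le\prod_{l=1}^n\Big(\int(u^{(l)})^{4/3}\,d\nu_j^D\Big)^{3/4}.\tag{A11}$$

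For $D=1$, the root has density $h^2/2$, and by (A1) a step from $t$ to $s$ has density $\kappa(t-s)h(s)^3/h(t)$. The powers of $h$ cancel at the root and at all other nonterminal vertices. So the left side of (A11) equals $M(h^3u^{(1)},\dots,h^3u^{(n)})$, and (A11) follows from (A8) and (A7).

For $D>1$ the coordinate processes are independent. Condition on the first $D-1$ of them and apply the case $D=1$ to the last. Then apply the induction hypothesis to the functions

$$x'\mapsto\Big(\int u^{(l)}(x',x_D)^{4/3}\,d\nu_j(x_D)\Big)^{3/4}.$$

This proves (A11).

When all $u^{(l)}$ equal $u$, the left side of (A11) is $\int(Tu_1)^2dx=\int u_0^{2/3}dx$, and the total exponent on the right is $3n/4=3^j/2$. This is (5). ∎
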